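# Can stable networks without attention approximate a single attention head?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are universal approximators, but so are many architectures without attention, so universality does not tell us what is lost when attention is removed. We consider networks built from fixed linear maps and pointwise nonlinearities, with subpolynomial weight norms and layer-to-layer Lipschitz constants. We prove that they need depth $n^{1/4-\epsilon}$ to approximate one softmax head of dimension $O(\log n)$ on $n$ queries and keys. The bound is unconditional and holds at **unlimited width**. It holds at constant error, on a distribution where the head is close to an $O(1)$-Lipschitz map.

The bound follows from an inequality that applies to every feed-forward computation of the head. The sensitivity of the nonlinear gates to one token, multiplied by the factor by which gate errors can be amplified, must be at least $n^{1/4-\epsilon}$, unless the outputs are themselves highly sensitive. The exponent $1/4$ in this inequality is optimal. We also prove that $n^{2-\epsilon}$ nonlinear gates are necessary at every depth. This is unconditional for stable networks with gates of low order, and holds under the orthogonal vectors hypothesis for finite-precision networks, stable or not.

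## 1 Introduction

Yun et al. (2020) proved that Transformers approximate every continuous sequence-to-sequence function on a compact domain. Attention has one job in their proof, which is to give each token a code for its context. They therefore asked whether simpler layers could take its place, and tested two whose mixing weights do not depend on the input: bi-linear projections and separable convolutions. They expected these layers to be less expressive, but did not prove it.

MLP-Mixers, Fourier mixers, long convolutions, state space models and linear attention have since been offered as replacements for attention. The known limits on such models concern a single layer, a small recurrent state, a very small depth, or subquadratic running time. They leave open whether a wide, deep network with dense token mixing can do everything that attention does.

An answer needs some hypothesis. One sufficiently wide hidden layer interpolates any function on a finite set. Moreover, an unrestricted superlinear bound on the number of neurons would be a new Boolean circuit lower bound. Our hypothesis is *stability*: signals and errors should not be greatly amplified on their way through the network.

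In this paper, we show that stability alone forces polynomial depth, whatever the width. The proof does not proceed layer by layer. It applies one linear projection to all the neurons at once. The projected neurons cannot retrieve anything, yet they satisfy the equations of the network up to a small error. A stable network must therefore stay close to them.

### 1.1 Summary of contributions

- We bound the retrieval ability of an arbitrary feed-forward computation by its sensitivity and its error gain (Theorem 2). Neither size nor depth appears in the bound, and its exponent is optimal (Proposition 9).
- We deduce that stable networks of any width need depth $n^{1/4-\epsilon}$ to imitate one head (Corollary 3). With gates of low order, they need $n^{2-\epsilon}$ gates at every depth (Corollary 4).
- Under the orthogonal vectors hypothesis, we show that $n^{2-\epsilon}$ gates are needed even without stability, and even when all linear maps are free (Theorem 5).

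### 1.2 Related works & notation

**Separations from attention.** For sparse averaging, Sanford et al. (2023) prove linear lower bounds on the first layer of a fully connected network and on the state of a recurrent network. Arora et al. (2024) bound the state needed for associative recall. They also prove a depth bound for gated convolutions that is doubly logarithmic in the vocabulary size. Ye et al. (2026) prove memory bounds for linear and log-linear attention, and Opazo (2026) bounds the feature dimension of one layer of nonnegative kernel attention. We know of no earlier polynomial depth bound for simulating attention that holds at every width.

**The cost of attention.** Quadratic time bounds are known under fine-grained hypotheses (Duman Keles et al., 2023; Alman & Song, 2023; Alman & Yu, 2025). They do not exclude a dense mixing layer, which already takes quadratic time. Saha et al. (2026) give unconditional bounds for exact evaluation when the embedding dimension is linear in $n$. Kane & Williams (2019) give unconditional bounds for orthogonal vectors in formulas and branching programs. Vardi et al. (2021) describe the barriers to such bounds for unrestricted networks.

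**Lipschitz networks.** ReLU networks with spectral norms at most one approximate all 1-Lipschitz maps when width and depth are unrestricted (Goujon, 2026; Murari et al., 2026). Corollary 3 shows that the required depth can be polynomial in the dimension.

**Techniques.** Replacing every gate by an approximator is the idea of Razborov's (1989) method. Rossman (2008) used low sensitivity to show that circuits miss planted structures. Our distribution composes a code with an inner-product gadget, as in the block-composition method (Shi & Zhu, 2009; Sherstov, 2011). Section 4.3 uses the replacement argument of Lindeberg, in the manner of Mossel et al. (2010).

**Notation.** We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ is the spectral norm of a matrix, or the $L^2$ norm of a function under the uniform distribution. We fix $\epsilon\in(0,1/4)$ and a fan-in $b\ge1$. Constants may depend on both, and $n$ is sufficiently large in terms of them.

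## 2 Attention and feed-forward networks

**The head.** An input $X$ has $n$ key tokens $(k_j,v_j)\in\{0,1\}^d\times\{\pm1\}$ and $n$ query tokens $q_i\in\{0,1\}^d$. We study

$$
\mathrm{Attn}(X)_i=\frac{\sum_j n^{-4\langle q_i,k_j\rangle}\,v_j}{n^{-1}+\sum_j n^{-4\langle q_i,k_j\rangle}},\qquad i=1,\dots,n. \tag{1}
$$

This is one softmax head with weights of size $O(\log n)$, read at the query positions. To see this, give a key token the key vector $(k_j,0)$ and the value $v_j$. Give a query token the key vector $(0,1)$, the value $0$, and the query vector $-(\ln n)(4q_i,2)$.

A query *matches* a key if the two are orthogonal. Let $f(X)_i$ be the mean value of the keys that match $q_i$, or $0$ if there are none.

**The inputs.** Choose $\tau\in(0,1/2)$ with binary entropy $H(\tau)\le\epsilon/5$. Set

$$
t=\lceil4\log_2n\rceil,\qquad p=b+1,\qquad r=\lceil2(p+2)/\tau\rceil,\qquad d=2^{r+1}t=O(\log n).
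$$

The vocabulary is $\Omega=(\mathbb F_2^r\times\mathbb F_2)^t$. For words $x=(x_l,x_l')_{l\le t}$ and $y=(y_l,y_l')_{l\le t}$, define $s(x,y)\in\mathbb F_2^t$ by

$$
s(x,y)_l=\langle x_l,y_l\rangle+x_l'+y_l'.
$$

As a key, $y$ is encoded by the one-hot vectors of its $t$ symbols. As a query, $x$ is encoded in block $l$ by the indicator of the key symbols that give $s_l=1$. Thus $x$ matches $y$ exactly when $s(x,y)=0$. If one word is fixed and the other is uniform, then $s(x,y)$ is uniform.

Let $\mathcal C\subset\mathbb F_2^t$ be a maximal subspace whose nonzero vectors all have weight greater than $\tau t$. By maximality, the Hamming balls of radius $\tau t$ around $\mathcal C$ cover $\mathbb F_2^t$. Hence

$$
\eta:=1/|\mathcal C^\perp|\ge2^{-H(\tau)t}\ge n^{-\epsilon}.
$$

Let $\nu$ be the law of a uniform pair $(x,y)$ conditioned on $s(x,y)\in\mathcal C^\perp$, together with an independent uniform value $v$. Both marginals of $\nu$ are uniform. Given either word, the pair matches with probability $\eta$.

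We use two distributions on sequences.

- Under $\mathcal U$, all $2n$ tokens are independent and uniform over the vocabulary and the values.
- Under $\mathcal D$, we draw a uniform permutation $\pi$. We then draw the *pairs* (query $i$, key token $\pi(i)$) independently from $\nu$. We write $\mathcal D_\pi$ for the law given $\pi$.

Put $T_i=v_{\pi(i)}\mathbf 1\{q_i\text{ matches }k_{\pi(i)}\}$. The *recall* of a map $g$ with values in $\mathbb R^n$ is

$$
R(g)=\frac1{\eta n}\,\mathbb E_{\mathcal D}\langle g(X),T\rangle .
$$

It is the average, over the matched pairs, of the output multiplied by the correct value.

**Claim 1.** *We have $|\mathrm{Attn}(X)_i-f(X)_i|\le4/n$ for all $X$ and $i$, and $R(\mathrm{Attn})\ge1-5/n$. With $\mathcal D$-probability at least $1-n^{-4}$, the map $f$ agrees with a fixed map that is $O(1)$-Lipschitz in the Euclidean norm.*

The proof is in Appendix A. In particular, any $g$ within $1/2$ of the head has $R(g)\ge1/3$, even if this holds only on average over the matched pairs. The last assertion shows that the task itself is well conditioned.

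**Networks.** A *feature* is any real function of a single token. It may depend on the position, and it may be constant. A *network* has finitely many features and gates $a=1,\dots,m$.

Gate $a$ receives a vector $z_a\in\mathbb R^b$, which is a fixed linear function of the features and of $h_1,\dots,h_{a-1}$. It returns $h_a=\sigma_a(z_a)$, where $\sigma_a:\mathbb R^b\to\mathbb R$ is arbitrary. The output $g(X)\in\mathbb R^n$ is a fixed linear function of the features and the gate outputs. We call $w(X)=(w_a)_{a\le m}$, with $w_a=(z_a,h_a)\in\mathbb R^p$, the *trace*.

With $b=2$, this definition includes activations, products, divisions and arbitrary linear mixing. It therefore includes all the architectures named in the introduction, and also the direct evaluation of (1) with $O(n^2d)$ gates.

**Gain.** Given errors $e=(e_a',e_a)_{a\le m}$, let $g^e(X)$ be the output when each gate returns $\sigma_a(z_a+e_a')+e_a$. The *gain* $G$ is the least constant such that

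$$
|g^e(X)-g(X)|\le G|e|
$$

for all $e$ and all sequences $X$ over the vocabulary.

**Sensitivity.** For a position $u$, let $\mathbb E_u$ average over the token at $u$ under $\mathcal U$, and let $D_u=I-\mathbb E_u$. We write $D^Q_i$ and $D^K_j$ for this operator at query $i$ and at key token $j$. For a vector-valued $F$, define

$$
S_1(F)^2=\frac1{2n}\sum_u\|D_uF\|^2,\qquad S_2(F)^2=\frac1{n^2}\sum_{i,j}\|D^Q_iD^K_jF\|^2 .
$$

The first quantity measures the effect of one token. It is at most $M$ if changing a token never moves $F$ by more than $M$. The second measures the interaction between a typical query and a typical key.

**Stable layered networks.** A *layered network* concatenates token-wise embeddings into a vector $\xi_0$ and computes

$$
\xi_\ell=U_\ell\,\xi_{\ell-1}+V_\ell\,\sigma_\ell(W_\ell\,\xi_{\ell-1}),\qquad \ell=1,\dots,L,\qquad g=\xi_L .
$$

Here $\sigma_\ell$ applies 1-Lipschitz gates, which may include biases, to disjoint groups of $b$ coordinates. The matrices act on the whole sequence and may have any dimensions. For $\Lambda\ge1$, the network is *$\Lambda$-stable* if:

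- the token embeddings and the matrices $V_\ell,W_\ell$ have norm at most $\Lambda$;
- every composition of consecutive layers is $\Lambda$-Lipschitz.

## 3 Stable networks cannot replace attention efficiently

Our main result holds for networks of every size and depth.

**Theorem 2.** *Every network with output $g$, trace $w$ and finite gain $G$ satisfies*

$$
R(g)\le n^{\epsilon}\,G\left(\min\Big\{S_2(w),\ \frac{S_1(w)}{n^{1/4}}\Big\}+\frac{S_1(w)}{n}\right)+\frac{2S_1(g)}{\sqrt n}.
$$

The last term accounts for trivial maps such as $g_i=\sum_jv_j$. Once it is small, constant recall requires

$$
G\,S_1(w)=\Omega(n^{1/4-\epsilon}).
$$

The sensitivities are measured under $\mathcal U$, where with high probability nothing matches and $f=0$. They reflect the work of searching for matches.

**Corollary 3 (polynomial depth at every width).** *A $\Lambda$-stable layered network of depth $L$ has $R(g)\le12L\Lambda^5n^{\epsilon-1/4}$. In particular, $R(g)\ge1/3$ requires*

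$$
L\ge\frac{n^{1/4-\epsilon}}{36\Lambda^5}.
$$

**Corollary 4 (nearly quadratic size at every depth).** *Let $K\le\sqrt n/12$. Suppose that $G\le K$ and $S_1(g)\le K$, and that every gate satisfies*

$$
\sum_u\|D_uw_a\|^2\le K,\qquad\sum_{i,j}\|D_i^QD_j^Kw_a\|^2\le K. \tag{2}
$$

*Then $R(g)\ge1/3$ requires $m\ge n^{2-2\epsilon}/(144K^3)$.*

Both corollaries are proved in Appendix B. Condition (2) is what we mean by gates of low order. It holds with $K=\Delta^2M^2$ if $\|w_a\|\le M$ and $w_a$ is a sum of functions of at most $\Delta$ tokens each. Examples are polynomials of degree $\Delta$ in the features, and values obtained by adaptively reading $\Delta$ tokens.

Our last theorem covers unstable networks. Say that a network has *finite precision* if:

- its features are the input bits and a constant;
- its weights and gate outputs are fixed-point numbers with $n^{o(1)}$ bits;
- each gate has a Boolean circuit of size $n^{o(1)}$.

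The *non-uniform orthogonal vectors hypothesis* states that for every $\delta>0$ there is a $c$ for which no circuits of size $O(N^{2-\delta})$ detect an orthogonal pair between two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$. It follows from the non-uniform strong exponential time hypothesis (Williams, 2005).

**Theorem 5.** *Under this hypothesis, there is a $C$ such that, for $d=\lceil C\log n\rceil$, no family of finite-precision networks with $O(n^{2-\epsilon})$ gates approximates every output of (1) within $1/3$ on all inputs.*

The proof is in Appendix C.

### 3.1 A key step: gates cannot detect the planted pairs from additive inputs

Consider a gate whose input is a function of a query plus a function of a key. The gate sees only a few real numbers from each side. We will show that these numbers cannot robustly reveal whether the two tokens were drawn from $\nu$ or independently.

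**Definition (pair-additive function).** Fix $\pi$. A function $F$ is *pair-additive* if $D^Q_iD^K_{\pi(i)}F=0$ for every $i$. Equivalently, once all the other tokens are fixed, $F$ is a function of query $i$ plus a function of key token $\pi(i)$.

Such a function may still depend nonlinearly on tokens from many different pairs.

**Proposition 6.** *For every $\pi$, every pair-additive $F$ with values in $\mathbb R^p$, and every nonempty $\Gamma\subset\mathbb R^p$,*

$$
\mathbb E_{\mathcal D_\pi}\operatorname{dist}(F,\Gamma)^2\le2\,\mathbb E_{\mathcal U}\operatorname{dist}(F,\Gamma)^2+\frac{S_1(F)^2}{n}.
$$

We will take $\Gamma$ to be the graph of a gate. The proposition then says that pair-additive functions which nearly satisfy the gate equation on independent tokens also nearly satisfy it on planted inputs.

### 3.2 Proof of the main theorem (Theorem 2)

We use the Hoeffding–Efron–Stein decomposition under $\mathcal U$ (O'Donnell, 2014, §8.3):

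$$
F=\sum_JF_J,\qquad F_J=\prod_{u\in J}D_u\prod_{u\notin J}\mathbb E_u\,F,
$$

where $J$ ranges over sets of positions. The components are orthogonal, and $D_uF=\sum_{J\ni u}F_J$. Define

$$
\Pi_\pi=\prod_{i=1}^n\big(I-D^Q_iD^K_{\pi(i)}\big).
$$

This operator deletes the components for which $J$ contains both members of a pair. Its image consists of the pair-additive functions, and it does not increase $S_1$. Write $\mu=\min\{S_2(w),n^{-1/4}S_1(w)\}$.

**Step 1. The projection barely changes the trace under $\mathcal U$.** Suppose that $J$ has $J_Q$ queries and $J_K$ key tokens. The probability over $\pi$ that it contains a pair is at most

$$
\min\Big\{1,\frac{J_QJ_K}{n}\Big\}\le\sqrt{\frac{J_QJ_K}{n}}\le\frac{|J|}{2\sqrt n}.
$$

We also have $\sum_JJ_QJ_K\|w_J\|^2=n^2S_2(w)^2$ and $\sum_J|J|\,\|w_J\|^2=2nS_1(w)^2$. Therefore

$$
\mathbb E_\pi\|w-\Pi_\pi w\|^2\le\min\{nS_2(w)^2,\ \sqrt n\,S_1(w)^2\}=n\mu^2. \tag{3}
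$$

**Step 2. Under $\mathcal D$, the projected trace is a run with small errors.** Let $\Gamma_a\subset\mathbb R^p$ be the graph of $\sigma_a$, and set

$$
\mathcal E(X,\pi)=\sum_a\operatorname{dist}\big(\Pi_\pi w_a(X),\Gamma_a\big)^2.
$$

Since $w_a(X)\in\Gamma_a$, we have $\mathcal E\le|w-\Pi_\pi w|^2$. Apply Proposition 6 to each $\Pi_\pi w_a$, sum over the gates, and use (3). This gives

$$
\mathbb E_{\mathcal D}\,\mathcal E\le2n\mu^2+S_1(w)^2/n. \tag{4}
$$

The operator $\Pi_\pi$ is linear. It fixes every feature, because a feature depends on only one token. Thus $\Pi_\pi z_a$, $\Pi_\pi h_a$ and $\Pi_\pi g$ satisfy all the linear equations of the network exactly, at every $X$.

Fix $X$ and $\pi$. Choose any points $(\zeta_a,\sigma_a(\zeta_a))\in\Gamma_a$, and set

$$
e_a'=\zeta_a-\Pi_\pi z_a(X),\qquad e_a=\Pi_\pi h_a(X)-\sigma_a(\zeta_a).
$$

By induction on $a$, the run with these errors has gate outputs $\Pi_\pi h_a(X)$. Hence $g^e(X)=\Pi_\pi g(X)$. Taking the infimum over the chosen points yields

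$$
|g(X)-\Pi_\pi g(X)|\le G\sqrt{\mathcal E(X,\pi)}. \tag{5}
$$

**Step 3. The projected output has almost no recall.** Fix $\pi$ and $i$, and let $j=\pi(i)$. An additive function of a pair has the same mean under $\nu$ as under the uniform law. Averaging $\Pi_\pi g_i$ over the other pairs, one at a time, therefore leaves

$$
c+\alpha(x_i)+\beta(y_j,v_j).
$$

Here $x_i,y_j$ are the words at the two positions, and $c,\alpha,\beta$ are the constant component and the two singleton components of $g_i$.

The value $v_j$ is centered and independent of the words, so $c+\alpha$ is uncorrelated with $T_i$. Given $(y_j,v_j)$, the pair matches with probability $\eta$. Thus

$$
\mathbb E_{\mathcal D_\pi}[\Pi_\pi g_i\cdot T_i]=\eta\,\mathbb E[v_j\beta]\le\eta\,\|D^K_jg_i\|.
$$

Summing over $i$, averaging over $\pi$, and applying Cauchy–Schwarz gives

$$
\mathbb E_{\mathcal D}\langle\Pi_\pi g,T\rangle\le\frac\eta n\sum_{i,j}\|D^K_jg_i\|\le\eta\sqrt{2n}\,S_1(g). \tag{6}
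$$

Finally, $\mathbb E_{\mathcal D}|T|^2=\eta n$. Combining (4), (5) and (6), we obtain

$$
R(g)\le\frac{G\sqrt{\mathbb E_{\mathcal D}\mathcal E}}{\sqrt{\eta n}}+\sqrt{\frac2n}\,S_1(g)\le\sqrt{\frac2\eta}\;G\Big(\mu+\frac{S_1(w)}n\Big)+\frac{2S_1(g)}{\sqrt n}.
$$

For large $n$ we have $\sqrt{2/\eta}\le n^\epsilon$, which proves the theorem. ∎

## 4 Proof of Proposition 6: from one pair to all pairs

We first show that $\nu$ looks independent to products of single-token functions. We then extend this to squared distances from sums, and finally replace the $n$ pairs one at a time. Throughout, $\mathbb E_0$ denotes expectation over one pair of independent uniform tokens.

### 4.1 Products of single-token functions

**Lemma 7.** *Let $\lambda=n^{-4(p+1)}$. For all real functions $\alpha(x)$ and $\beta(y,v)$,*

$$
|\mathbb E_\nu[\alpha\beta]-\mathbb E\alpha\,\mathbb E\beta|\le\lambda\|\alpha\|\|\beta\|.
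$$

*Proof.* Averaging $\beta$ over $v$ changes neither term on the left and does not increase its norm. We may therefore ignore $v$. The density of $\nu$ relative to the uniform law is

$$
\sum_{c\in\mathcal C}(-1)^{\langle c,s(x,y)\rangle}.
$$

The term $c=0$ contributes $\mathbb E\alpha\,\mathbb E\beta$.

By orthogonality of characters, the kernel $(-1)^{s(x,y)_l}$ on one symbol has $L^2$ operator norm $2^{-r/2}$. For $c\ne0$, the corresponding term is a tensor product of more than $\tau t$ such kernels with constant kernels of norm one. The nonzero terms thus have total norm at most $2^t\,2^{-r\tau t/2}\le2^{-(p+1)t}\le\lambda$. ∎

### 4.2 Replacing one pair

Let $\psi=\operatorname{dist}(\cdot,\Gamma)^2$. Since $\sqrt\psi$ is 1-Lipschitz,

$$
|\psi(z)-\psi(z')|\le|z-z'|\big(\sqrt{\psi(z)}+\sqrt{\psi(z')}\big). \tag{7}
$$

The next lemma uses only second moments. This matters because a wide network may have many gates that are active only rarely.

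**Lemma 8.** *Let $\theta=30n^{-3}$. For all $z\in\mathbb R^p$ and all $\mathbb R^p$-valued $\alpha(x)$ and $\beta(y,v)$,*

$$
\big|(\mathbb E_\nu-\mathbb E_0)\,\psi(z+\alpha+\beta)\big|\le\theta\big(\psi(z)+\|\alpha\|^2+\|\beta\|^2\big).
$$

*Proof.* Put $\delta=n^{-3}$, $\rho=\sqrt{\psi(z)}$ and $A=\rho+\|\alpha\|+\|\beta\|$.

Round each coordinate $\alpha_l$ toward zero onto the set

$$
\{0\}\cup\{\pm\delta\|\alpha_l\|(1+\delta)^j:j=0,1,\dots\},
$$

and call the result $\hat\alpha$. Define $\hat\beta$ in the same way. The rounding error in a coordinate is at most $\delta\max\{|\alpha_l|,\|\alpha_l\|\}$. Hence $|\hat\alpha|\le|\alpha|$ and $\|\alpha-\hat\alpha\|\le\sqrt2\,\delta\|\alpha\|$, and likewise for $\beta$.

Each token has at most $2|\Omega|=n^{O(1)}$ possible values, so $|\alpha_l|\le\sqrt{2|\Omega|}\,\|\alpha_l\|$. A rounded coordinate therefore takes $O(n^3\log n)\le n^4$ values. Thus $\hat\alpha$ and $\hat\beta$ each take at most $N=n^{4p}$ values.

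Both laws have uniform marginals. By (7) and Cauchy–Schwarz, rounding changes the expectation under either law by at most $2\sqrt2\,\delta A^2$.

Now consider the mixed difference

$$
M(a,a')=\psi(z+a+a')-\psi(z+a)-\psi(z+a')+\psi(z).
$$

If $|a|\le|a'|$, two applications of (7) give

$$
|M(a,a')|\le|a|(2\rho+|a|+2|a'|)+|a|(2\rho+|a|)\le4|a|(\rho+|a'|).
$$

By symmetry, $|M(a,a')|\le4(\rho+|a|)(\rho+|a'|)$ for all $a,a'$.

Terms that depend on only one token have the same mean under both laws. Let $P$ and $P'$ be the laws of $\hat\alpha$ and $\hat\beta$. Applying Lemma 7 to the indicators of their level sets gives

$$
\begin{aligned}
\big|(\mathbb E_\nu-\mathbb E_0)\,\psi(z+\hat\alpha+\hat\beta)\big|
&=\big|(\mathbb E_\nu-\mathbb E_0)\,M(\hat\alpha,\hat\beta)\big|\\
&\le4\lambda\Big(\sum_a\sqrt{P(a)}\,(\rho+|a|)\Big)\Big(\sum_{a'}\sqrt{P'(a')}\,(\rho+|a'|)\Big)\\
&\le4\lambda NA^2.
\end{aligned}
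$$

The last step is Cauchy–Schwarz. Since $\lambda N\le\delta$, the total error is at most $10\delta A^2$. The lemma follows from $A^2\le3(\rho^2+\|\alpha\|^2+\|\beta\|^2)$. ∎

### 4.3 Replacing all pairs

Let $\mathcal H_i$ draw the first $i$ pairs from $\nu$ and the others uniformly. Then $\mathcal H_0=\mathcal U$ and $\mathcal H_n=\mathcal D_\pi$.

We first compare second moments. For centered scalar $\alpha,\beta$, Lemma 7 gives

$$
\mathbb E_\nu(c+\alpha+\beta)^2\le(1+\lambda)\,\mathbb E_0(c+\alpha+\beta)^2.
$$

Take a basis of the additive functions of one pair that is orthonormal under $\mathbb E_0$. In this basis, the Gram matrix under $\nu$ has norm at most $1+\lambda$. The pair-additive functions form the tensor product of these $n$ spaces, and their Gram matrix under $\mathcal H_i$ is the tensor product of the individual Gram matrices. Hence every pair-additive $F'$ satisfies

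$$
\mathbb E_{\mathcal H_i}|F'|^2\le(1+\lambda)^n\|F'\|^2\le2\|F'\|^2. \tag{8}
$$

Now fix all the pairs except the $i$-th. We can write $F=z+\alpha+\beta$, where $\alpha=D^Q_iF$ and $\beta=D^K_{\pi(i)}F$ are centered. Let $V=\mathbb E_0|\alpha|^2+\mathbb E_0|\beta|^2$. Averaging the inequality $\psi(z)\le2\psi(F)+2|\alpha+\beta|^2$ gives $\psi(z)\le2\mathbb E_0\psi(F)+2V$. Lemma 8 then yields

$$
\mathbb E_\nu\psi(F)\le(1+2\theta)\,\mathbb E_0\psi(F)+3\theta V.
$$

Average over the other pairs. The functions $D^Q_iF$ and $D^K_{\pi(i)}F$ are pair-additive, so (8) applies to them:

$$
\mathbb E_{\mathcal H_i}\psi(F)\le(1+2\theta)\,\mathbb E_{\mathcal H_{i-1}}\psi(F)+6\theta\big(\|D^Q_iF\|^2+\|D^K_{\pi(i)}F\|^2\big).
$$

Since $(1+2\theta)^n\le2$, iterating gives

$$
\mathbb E_{\mathcal D_\pi}\psi(F)\le2\,\mathbb E_{\mathcal U}\psi(F)+24\theta n\,S_1(F)^2.
$$

For large $n$ we have $24\theta n\le1/n$. This proves Proposition 6. ∎

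### 4.4 Tightness of the bounds

**Proposition 9.** *There is a network with two layers of scalar gates such that $R(g)=1-o(1)$, $G=O(\log n)$, and $S_1(w),S_1(g)=O(n^{1/4}\log n)$.*

*Proof.* Split the queries into $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$, and do the same for the key tokens. A *block* consists of one group of each kind. Let $X_B\in\{0,1\}^M$ list the bits of block $B$, padded to a common length.

For each $B$ and each $c\in\{0,1\}^M$, use the Lipschitz gate

$$
z=2^{-M/2}\langle c,X_B\rangle,\qquad h=2^{-M/2}\,\mathrm{tri}(2^{M/2}z),
$$

where $\mathrm{tri}$ linearly interpolates $j\mapsto(-1)^j$ on the integers. The orthogonal Walsh–Hadamard transform turns the outputs for block $B$ into the one-hot encoding of $X_B$.

Call a setting of a block *light* if it contains at most $\ell=\lceil\log^2n\rceil$ matches. For each query $i$ and sign $\pm$, let the vector $o^{i,\pm}$ collect certain one-hot coordinates from all the blocks. These are the coordinates of light settings in which query $i$ matches a key of value $\pm1$. Each coordinate is used at most $\ell$ times, so this linear map has norm at most $\sqrt\ell$.

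Pad these vectors with zeros to a common length $N$ that is a power of two. Let $H_N$ be the orthogonal Hadamard matrix. With absolute-value gates, output

$$
g_i=N^{-1/2}\big(\|H_No^{i,+}\|_1-\|H_No^{i,-}\|_1\big).
$$

The quantity $N^{-1/2}\|H_No\|_1$ is 1-Lipschitz in $o$. It equals $0$ at $o=0$ and $1$ at every basis vector.

Multiplying the Lipschitz constants gives $G=O(\sqrt\ell)$. Changing a token affects $\lceil\sqrt n\rceil$ blocks and moves the first-layer trace of each by $O(d)$. The second layer and the output move by $O(n^{1/4}\sqrt\ell)$. This gives the sensitivity bounds.

Under $\mathcal D$, a match outside the $n$ pairs occurs with probability at most $n^22^{-t}\le n^{-2}$. There are at most $4n$ blocks, and each contains $\ell$ or more pairs with probability at most $4^\ell/\ell!$. Hence $g=T$ with probability $1-O(n^{-2})$. Since $|g_i|=O(n^{1/4})$ always holds, $R(g)=1-O(n^{-7/4}/\eta)=1-o(1)$. ∎

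The exponent $2$ in Corollary 4 is also optimal. Use $O(n^2d)$ minimum and ReLU gates to compute the indicators that $q_i$ matches $k_j$ and $v_j=\pm1$. For each $i$ and each sign, combine them by a binary tree of maxima, and subtract the two roots.

Different outputs use disjoint gates, so $G=O(\sqrt{\log n})$. A gate before the trees depends on two tokens and has values of size $O(d)$. The trace of a gate in a tree is bounded, and is nonzero with $\mathcal U$-probability at most $n^{-3}$. The same is true of each output. The hypotheses of Corollary 4 therefore hold with $K=O(\log^2n)$.

## 5 Discussion

### 5.1 Bi-linear projections and convolutions

The two layers proposed by Yun et al. (2020) are $X\mapsto X+W_OXW_P$ and $X\mapsto X+W_O(X*W_C)$. Both are linear. Interleaved with feed-forward layers, they form layered networks in our sense.

Corollary 3 thus makes precise the expectation that these layers are weaker than attention. An $n^{o(1)}$-stable stack of them needs $n^{1/4-\epsilon-o(1)}$ layers to imitate one head, whatever its embedding dimension and filter length.

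For unstable stacks, a model with $L$ blocks and feed-forward width $M$ has $O(nML)$ gates. Theorem 5 then rules out $ML=O(n^{1-\epsilon})$, even though each bi-linear layer is allowed quadratic time.

### 5.2 Scope and open questions

The gain $G$ refers to worst-case errors. Tolerance of independent random noise is a weaker property, and our proof does not cover it. Normalization and local softmax layers must be written in terms of gates of fan-in $b$, and their internal gates count toward $G$ and the sensitivities. The hard distribution is synthetic, and only a fraction $\eta\ge n^{-\epsilon}$ of its queries have a match. The constant in $d=O(\log n)$ is large.

Two quantitative questions remain. First, Proposition 9 uses exponential width, and networks of polynomial size may need $G\,S_1(w)\ge n^{1/2-\epsilon}$. Second, we have shown that the exponent $1/4$ is optimal for $G\,S_1(w)$, but not that it is optimal for the depth of stable layered networks.

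## A Proof of Claim 1

If $q_i$ has no match, then (1) has absolute value at most $n^{-3}/n^{-1}=n^{-2}$. Otherwise, the matches have total unnormalized weight at least $1$, and all other tokens together have weight at most $2/n$. In both cases the error is at most $4/n$.

Given that pair $i$ matches, the other keys are uniform and independent of $q_i$. One of them matches $q_i$ with probability at most $n2^{-t}\le n^{-3}$. Thus $R(\mathrm{Attn})\ge1-2n^{-3}-4/n\ge1-5/n$.

For the last assertion, put $c=2r+4$. Call $X$ *typical* if every word of $\Omega$, used as a key, matches fewer than $c$ of the queries. The queries are independent and uniform under $\mathcal D$. Hence $X$ is atypical with probability at most

$$
|\Omega|(n2^{-t})^c\le2^{(r+1)t-3tc/4}\le n^{-4}.
$$

Suppose that two typical inputs $X,X'$ differ in $\Delta$ tokens. An output can change only if its query changes, or if its query matches the old or new version of a changed key token. At most $2c\Delta$ outputs change, each by at most $2$. Distinct tokens are at distance at least $1$, so

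$$
|f(X)-f(X')|^2\le8c\Delta\le8c\,|X-X'|^2.
$$

Kirszbraun's theorem extends $f$ from the typical inputs to a $\sqrt{8c}$-Lipschitz map on the whole space. ∎

## B Proofs of Corollaries 3 and 4

**Corollary 3.** Changing one token moves $\xi_0$ by at most $2\Lambda$, and every $\xi_\ell$ by at most $2\Lambda^2$. In each layer, the vectors of gate inputs and of gate outputs each move by at most $2\Lambda^3$. Hence

$$
S_1(w)\le\sqrt{8L}\,\Lambda^3,\qquad S_1(g)\le2\Lambda^2.
$$

Let $e^{(\ell)}$ be the errors at layer $\ell$. Switch them on one layer at a time, starting from the first. Switching on $e^{(\ell)}$ moves $\xi_\ell$ by at most $\sqrt2\,\Lambda|e^{(\ell)}|$. The later layers are still free of errors, so their composition is $\Lambda$-Lipschitz. Therefore

$$
|g^e-g|\le\sqrt2\,\Lambda^2\sum_\ell|e^{(\ell)}|\le\sqrt{2L}\,\Lambda^2|e|.
$$

Thus $G\,S_1(w)\le4L\Lambda^5$, and Theorem 2 gives

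$$
R(g)\le8L\Lambda^5n^{\epsilon-1/4}+4\Lambda^2n^{-1/2}\le12L\Lambda^5n^{\epsilon-1/4}.\qquad∎
$$

**Corollary 4.** Summing (2) over the gates shows that $S_2(w)$ and $S_1(w)/n$ are both at most $\sqrt{mK}/n$. Theorem 2 gives

$$
\frac13\le2n^{\epsilon-1}K\sqrt{mK}+\frac16,
$$

which rearranges to the stated bound. ∎

## C Proof of Theorem 5

On a large batch of inputs, a fixed linear map costs little more than reading its inputs and writing its outputs. Williams (2014) used this principle to evaluate threshold circuits.

We use the following theorem of Lotti & Romani (1983). For every $\delta>0$ there is an integer $k$ such that an $M\times M$ matrix and an $M\times M^k$ matrix can be multiplied in $O(M^{k+1+\delta})$ operations over $\mathbb Q$. The algorithm applies a fixed bilinear identity recursively to depth $O(\log M)$. After denominators are cleared, it therefore increases bit lengths by only a constant factor and an additive $O(\log M)$.

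Take $\delta=\epsilon/4$. Suppose, for a contradiction, that networks with $O(n^{2-\epsilon})$ gates exist for every $C$.

**Batch evaluation.** List the features, gates and outputs in evaluation order. There are $M=O(n^{2-\epsilon})$ of them. Consider a batch of $B\ge(bM)^k$ inputs. We maintain a partial sum for every gate input and every output, and process an interval of $s$ nodes as follows.

1. Process its first half recursively.
2. Add the contribution of the first half to the partial sums of the second half.
3. Process its second half recursively.

At a single node, all earlier contributions have been added, and we apply its gate.

Step 2 multiplies a fixed matrix with at most $bs$ rows and columns by a matrix with $B$ columns. Splitting the columns into groups of $(bs)^k$ performs it in $O(Bs^{1+\delta})$ arithmetic operations. Summing over the recursion, the whole batch is evaluated by a Boolean circuit of size

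$$
BM^{1+\delta}n^{o(1)}\le B\,n^{2-\epsilon/2+o(1)}.
$$

**Reduction.** Take two lists of $N$ vectors of dimension $\lceil c\log N\rceil$, and put $n=\lceil N^{1/(k+2)}\rceil$. Pad the vectors with zeros to dimension $\lceil C\log n\rceil$, where $C=c(k+2)$. Split each list into groups of $n$, repeating vectors if necessary.

Each pair of groups gives an input to (1), with all values equal to $1$. By Claim 1, that pair of groups contains an orthogonal pair exactly when some output of the network exceeds $1/2$.

There are $B=\lceil N/n\rceil^2=\Theta(n^{2k+2})$ such inputs, which exceeds $(bM)^k$ for large $n$. We obtain circuits for orthogonal vectors of size

$$
N^2n^{-\epsilon/2+o(1)}=N^{2-\epsilon/(2k+4)+o(1)}.
$$

The saving in the exponent does not depend on $c$, which contradicts the hypothesis. ∎
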